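# What Does Level Replay Optimize?

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust Prioritized Level Replay (PLR⊥) is justified by a game in which its level buffer acts as a regret-maximizing teacher. The buffer, however, stores only a score from each level's latest episode. We ask which teacher it implements when that score is an unbiased estimate of regret. In goal-reaching tasks, it replays each level in proportion to the student's odds of failing it. This law is exact for every buffer size at both ends of the staleness range, and holds within an explicit factor in between. In the exact cases, a policy-gradient student provably optimizes $\mathbb E[\log V-V]$, where $V$ is its success probability. The minimax regret guarantee fails for every fixed choice of hyperparameters. For real-valued scores and a broad class of unnormalized priorities, we prove a similar law in large buffers, with a threshold that the buffer sets itself. Finally, we show that PLR⊥ is one member of a family of log-barrier methods. Adding a counter to each level brings worst-case regret at equilibrium arbitrarily close to optimal, however rare the hard levels are.

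## 1 Introduction

Unsupervised Environment Design (UED) adapts a distribution of training levels to a learning student [2]. Many UED methods build on Prioritized Level Replay (PLR) [3], which draws random levels, keeps those with high scores, and replays them. Jiang et al. [1] introduced the variant PLR⊥, which trains only on replayed levels. They modeled its buffer as a teacher that maximizes regret, and showed that the student then has minimax regret at a Nash equilibrium.

A buffer does not observe regret. It observes one noisy score per episode, and each replay overwrites the previous score. A hard level that the student solves once by luck becomes eligible for eviction. Later work has examined whether practical scores are biased estimates of regret [6]. We remove that difficulty and ask a different question: **if the score is unbiased, what does the buffer make the student optimize?**

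The answer comes from counting levels as they enter and leave. The total training that a level receives is governed by its chances of admission and eviction. Prioritization mostly decides when that training happens.

In summary, our contributions are as follows.

(i) We derive the long-run replay distribution of PLR⊥ in goal-reaching tasks (Section 3). We identify the objective it induces and, in the exact cases, prove convergence while the student and buffer change together (Section 4).

(ii) We derive the replay distribution for real-valued scores, with error $O(K^{-1/2})$ for a buffer of size $K$ (Section 5).

(iii) We give a small modification that restores approximate minimax regret at equilibrium, using one episode per evaluation (Section 6).

To our knowledge, these are the first results to derive the teacher from PLR's admission and eviction rules. They do not contradict the game-theoretic results of [1]. They show that the buffer is a different player from the one in that game.

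## 2 Background

### 2.1 Unsupervised Environment Design

A generator draws levels whose types $\theta$ lie in a finite set $\Theta$, with probabilities $\mu_\theta>0$. Each generated level is a separate buffer entry, as when levels have distinct seeds. A policy $\pi$ has value $V_\theta(\pi)$ and regret $r_\theta(\pi)=\max_{\pi'}V_\theta(\pi')-V_\theta(\pi)$. Policies may be mixed, and their value vectors form a compact convex set. Write

$$\bar r=\sum_\theta\mu_\theta r_\theta,\qquad R^*=\min_\pi\max_\theta r_\theta(\pi).$$

We assume $R^*>0$, so that $\bar r>0$ for every policy.

Sections 3 and 4 concern *goal-reaching* tasks. The return is $1$ for success and $0$ for failure, and each level can be solved with certainty by some policy. Thus $r_\theta=1-V_\theta$. An episode's score is its failure indicator, which is an unbiased estimate of regret.

### 2.2 Robust Prioritized Level Replay

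We follow Algorithms 1 and 2 of [1], starting from any full buffer of $K$ entries. Each step is of one of two kinds.

- **Replay**, with probability $p\in(0,1)$. Select an entry, play an episode on it, train, and overwrite its score and timestamp.
- **Generation**, with probability $1-p$. Select an entry as the eviction *candidate*. Draw a new level and score it on one episode, without training. It replaces the candidate if its score is strictly higher.

In [1], replays are drawn from $P_{\rm replay}=(1-\rho)P_S+\rho P_C$. Here $P_S$ favors high scores, by rank or in proportion to score, with temperature $\beta$. The staleness term $P_C$ is proportional to the time since an entry was last evaluated. The candidate is the entry minimizing $P_{\rm replay}$. We give equal scores equal priority, and break ties for candidate toward the most recently evaluated entry.

### 2.3 Curators and Equilibria

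A *curator* is any rule that selects replays and candidates from the past history and satisfies the following condition.

**(C0)** When a replay gives score $0$, that entry is the candidate until it is evicted or another replay occurs.

The rule of [1] satisfies (C0) for all hyperparameters, because such an entry minimizes both $P_S$ and $P_C$. We call a curator *exact* if it also satisfies one of the following.

**(C1)** The candidate is always the most recently evaluated entry in the buffer.

**(C2)** Entries with score $0$ are never replayed, and a replay step is skipped if all scores are $0$.

Condition (C1) holds at $\rho=1$. Condition (C2) holds at $\rho=0$ with proportional prioritization, given the skipping convention. It also holds at any hyperparameters if solved levels are masked from replay.

For a fixed policy, let $N_\theta(T)$ count the type-$\theta$ levels among the first $T$ replays. A *replay distribution* of the policy is a limit point $\nu$ of $(\mathbb E N_\theta(T)/T)_\theta$. A policy is an *equilibrium* if it minimizes $\sum_\theta\nu_\theta r_\theta$ for one of its own replay distributions. This is the equilibrium notion of [1], with the actual buffer in place of the ideal teacher.

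## 3 The Replay Distribution

**Theorem 1 (odds law).** *Fix a policy with $V_\theta>0$ for all $\theta$, and let*

$$\kappa=1+\frac{p}{(1-p)\bar r}.$$

*For every curator and every $K$, each replay distribution satisfies*

$$\nu_\theta\ \propto\ c_\theta\,\mu_\theta\,\frac{r_\theta}{1-r_\theta},\qquad 1\le c_\theta\le\kappa .$$

*For an exact curator, this holds with all $c_\theta=1$.*

The intuition is that a level enters by being failed, which has probability $r_\theta$. It cannot leave until it is solved, which takes $1/V_\theta$ replays on average. The factor $c_\theta$ accounts for solved levels that are replayed again before being evicted. All proofs are in Appendix A.

For exact curators, the buffer size, the replay rate and the prioritization all disappear from the answer. For other curators, these choices can move the relative weights by at most a factor $\kappa$. This factor is at most $3$ when $p=1/2$ and the student fails at least half of the generated levels.

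## 4 What the Student Learns

### 4.1 The Equilibrium Objective

The odds $(1-V)/V$ are the derivative of $\log V-V$. Define

$$\Phi(\pi)=\sum_\theta\mu_\theta\big(\log V_\theta(\pi)-V_\theta(\pi)\big).$$

**Corollary 1.** *For an exact curator, the equilibria are precisely the maximizers of $\Phi$.*

*For any curator, every equilibrium has the following guarantee. If some policy succeeds with probability at least $v>0$ on every type in a set $B$ of mass $\delta>0$, then the student's $\mu$-weighted harmonic mean success probability on $B$ is at least $(1-p)\delta v/2$.*

This resembles proportional fairness [16]: a family of levels is protected according to its mass under the generator. Minimax regret ignores that mass. The two can be far apart.

Consider a T-maze whose goal is hidden on the right with probability $\delta<1/2$, and on the left otherwise. A policy is the probability $x$ of turning right, and $R^*=1/2$.

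**Corollary 2.** *The equilibria in the T-maze are as follows.*

| Training rule | Equilibrium $x$ |
|---|---|
| Domain randomization (training on $\mu$) | $0$ |
| PLR (training on every episode), with (C1) and $p=1/2$ | $\delta$ |
| PLR⊥, any exact curator | $\sqrt\delta\,/\,(\sqrt\delta+\sqrt{1-\delta})$ |
| PLR⊥, any curator | at most $(4\delta/(1-p))^{1/3}$ |
| Ideal regret-maximizing teacher | $1/2$ |

Withholding updates on uncurated levels, as proposed in [1], does help: it raises success on the rare levels from $\delta$ to about $\sqrt\delta$. But for every fixed $p<1$, worst-case regret at equilibrium tends to $1$ as $\delta\to0$. This is uniform over buffer size, temperature and staleness.

### 4.2 Convergence

We now let the policy move. The student has parameters $\phi\in\mathbb R^d$. After replay $t$, on a level of type $\theta_t$, it sets $\phi_{t+1}=\phi_t+\eta g_t$, where $g_t$ is conditionally unbiased for $\nabla V_{\theta_t}(\phi_t)$. We assume that, for all $\theta$ and $\phi$,

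$$\zeta\le V_\theta(\phi)\le1-\zeta,\qquad \|g_t\|\le G,\qquad \|\nabla V_\theta(\phi)\|\le G,$$

with $\zeta>0$, and that each $\nabla V_\theta$ is $G$-Lipschitz.

**Theorem 2.** *Run PLR⊥ with an exact curator for $T\ge K$ replays, with $\eta=1/\sqrt{KT}$. Then*

$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla\Phi(\phi_t)\|^2\le C\sqrt{K/T}.$$

*If instead the updates are projected onto a compact convex set on which the assumptions hold and each $V_\theta$ is concave, then, with the maximum taken over that set,*

$$\max\Phi-\frac1T\sum_{t=1}^T\mathbb E\,\Phi(\phi_t)\le C\sqrt{K/T}.$$

*The constant $C$ depends only on $\zeta$, $p$, $G$ and, in the second case, the diameter of the set.*

The buffer need not mix between updates, and the curator need not revisit its entries at any particular rate.

## 5 Real-Valued Scores

Scores such as the positive value loss of [1] are not binary. Fix the policy, and let each evaluation of a type-$\theta$ level give an independent score with continuous distribution function $F_\theta$. The candidate is now the entry with the lowest score.

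We work in continuous time. New levels arrive at Poisson rate $aK$. An entry with score $s$, last evaluated $u$ time units ago, is replayed at rate $w(s,u)\in[1,W]$, where $w$ is any measurable priority function. With $w\equiv1$ and $a=(1-p)/p$, the sequence of events is that of PLR⊥ with uniform replay and lowest-score eviction. Other choices of $w$ model score and staleness priorities without normalization.

The mean wait for a replay from score $s$ is $m(s)=\int_0^\infty\exp(-\int_0^u w(s,y)\,dy)\,du$. Choose $\tau$, with $c:=\min_\theta F_\theta(\tau)>0$, such that

$$a\sum_\theta\frac{\mu_\theta}{F_\theta(\tau)}\int_{s>\tau}m(s)\,dF_\theta(s)=1. \tag{1}$$

Such a $\tau$ exists, because the left side falls continuously from $\infty$ to $0$ on the interval where all $F_\theta$ are positive. It does not depend on $K$.

**Theorem 3 (threshold law).** *Let $n_\theta(T)$ count the replays of type $\theta$ up to time $T$. For every initial buffer,*

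$$\limsup_{T\to\infty}\ \sum_\theta\left|\frac{\mathbb E\,n_\theta(T)}{aKT}-\mu_\theta\,\frac{1-F_\theta(\tau)}{F_\theta(\tau)}\right|\le\frac{10W^2}{ac\sqrt K}.$$

Each level is thus weighted by its odds of scoring above $\tau$. The buffer responds to the lower tail of the score, and the mean matters only through that tail.

Summing over $\theta$ gives the limiting number of replays per generated level. Every summand is monotone in $\tau$. Hence *any two priority functions with the same limiting replay ratio have the same limiting replay distribution*.

**Corollary 3.** *Suppose the score is $r_\theta$ plus centered logistic noise of scale $\sigma$. As $K\to\infty$, the replay distribution tends to $\nu_\theta\propto\mu_\theta e^{r_\theta/\sigma}$, for every $w$ and $a$. The policies that best respond to their own limiting distribution are precisely the minimizers of*

$$\sigma\log\sum_\theta\mu_\theta e^{r_\theta/\sigma}.$$

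Here the buffer is a softmax teacher whose temperature is set by the noise in the score, whatever priorities the user chooses.

## 6 Barrier Replay

Theorem 1 suggests a repair. The weight $r/(1-r)$ becomes infinite only when regret reaches $1$. We move this pole to a chosen tolerance $\lambda\in(0,1]$.

Assume only that each episode gives an estimate $X\in[0,1]$ with mean $r_\theta$. Each entry keeps a nonnegative integer *credit*.

> **Algorithm 1: Barrier Replay**
>
> After each episode, draw $Y\sim\text{Bernoulli}(X)$.
>
> - A newly generated level has credit $Y$.
> - On a replay, first reset the credit to $1$ if it is $0$. If $Y=1$, add $1$ with probability $1-\lambda$. If $Y=0$, subtract $1$ with probability $\lambda$.
>
> Give the curator the score $\min(\text{credit},1)$.

In goal-reaching tasks, $\lambda=1$ gives PLR⊥ itself. In general, the credit is a random walk with drift $r_\theta-\lambda$. A *cycle* is a sequence of replays of one entry that takes its credit from $1$ to $0$.

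**Theorem 4.** *Let $R^*<\lambda\le1$. For every curator and every $K$, each equilibrium $\pi$ of Barrier Replay satisfies*

$$\max_\theta r_\theta(\pi)<\lambda\le R^*+\frac1L,$$

*where $L$ is the long-run number of replays per completed cycle. For exact curators, equilibria exist and are precisely the maximizers of*

$$\Phi_\lambda=\sum_\theta\mu_\theta\big(\lambda\log(\lambda-r_\theta)+r_\theta\big)\qquad\text{over }\{\pi:\max_\theta r_\theta<\lambda\}.$$

Taking $\lambda=R^*+\epsilon$ gives worst-case regret within $\epsilon$ of optimal, with cycles of mean length at most $1/\epsilon$. Neither bound depends on $\mu$. Since $L$ is observable, it also certifies the gap at equilibrium without knowledge of $R^*$.

Since $\Phi_1=\Phi+1$, ordinary PLR⊥ is the log-barrier method for the vacuous constraint $r_\theta\le1$.

## 7 Related Work

The guarantees in [1, 2] assume a teacher that maximizes regret. Beukman et al. [5] show that such a teacher can stall on levels with irreducible regret. Rutherford et al. [6] find empirically that common scores track success rate better than regret. Jiang et al. [7] observe that curricula distort the distribution of hidden parameters, and Corollary 2 quantifies one such distortion.

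The closest convergence result is by Monette et al. [4]. They prove convergence for a gradient-trained, entropy-regularized teacher on a static buffer, and use a changing buffer as a heuristic. Theorem 2 covers admission and eviction, for the different objective that these induce. Entropy-regularized teachers are designed explicitly in [4, 13], whereas the one in Corollary 3 arises from noise.

The link between sampling until success and the objective $\mathbb E\log V$ is known. Xiong et al. [8] build an adaptive sampler on it, and Davis and Recht [9] and Tajwar et al. [10] study this objective for language models. Our contribution is to show that a competitive replay buffer produces a closely related weighting, largely regardless of its priorities. Fujimoto et al. [14] relate prioritized sampling of transitions to changes in the loss.

Discarding an option after one bad outcome is the "1-failure" strategy for infinite-armed bandits [11]. Self-organized thresholds occur in rank-driven Markov processes [12], where entries have no persistent hidden type. The proof of Theorem 2 uses the Poisson-equation method of stochastic approximation [15]. Logarithmic barriers are classical [17].

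## 8 Discussion

With one-episode scores, level replay is a different teacher from the one its theory assumes. It protects rare levels better than domain randomization does, but by an amount that vanishes with their mass. Changing the priorities cannot remove this dependence, while changing what the buffer remembers can.

Our results have several limits.

- For intermediate staleness, including the values used in [1], Theorem 1 determines the weights only within the factor $\kappa$.
- Theorem 3 does not cover rank-based or normalized priorities other than uniform replay, or scores with memory such as MaxMC.
- Theorem 4 concerns equilibria. We have not proved a convergence rate for Barrier Replay, and any such rate must allow time for rare levels to be generated.
- We process one level per step and report no experiments. The square-root law of Corollary 2 would be a direct empirical test.

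## Appendix A: Theoretical Results

### A.1 The Odds Law

Stop the process just before replay $T+1$. This takes finitely many steps in expectation, also under (C2), since $\bar r>0$. For each type $\theta$, define:

- $S_\theta$, the number of replays that give score $0$;
- $I_\theta$, the number of admissions;
- $O_\theta$, the number of evictions.

Let $J$ count the generation steps at which the candidate has score $0$. The probability that a new level with score $1$ appears before the next replay step is

$$\varepsilon=\frac{(1-p)\bar r}{p+(1-p)\bar r}=\frac1\kappa .$$

**Proof of Theorem 1.** The curator makes each selection before the corresponding episode is drawn. An admission occurs exactly when the candidate has score $0$ and the new level has score $1$. Therefore

$$\mathbb E S_\theta=V_\theta\,\mathbb E N_\theta, \tag{2}$$

$$\mathbb E I_\theta=\mu_\theta r_\theta\,\mathbb E J,\qquad |I_\theta-O_\theta|\le K. \tag{3}$$

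Only entries with score $0$ can be evicted. Apart from the initial entries, each got that score from a replay, so $O_\theta\le S_\theta+K$. By (C0), a replay with score $0$ is followed by that entry's eviction, before the next replay, with probability at least $\varepsilon$. Thus

$$\varepsilon\,\mathbb E S_\theta\le\mathbb E O_\theta\le\mathbb E S_\theta+K. \tag{4}$$

Combining (2)–(4) gives

$$\mu_\theta r_\theta\,\mathbb EJ-2K\le V_\theta\,\mathbb EN_\theta\le\kappa\,(\mu_\theta r_\theta\,\mathbb EJ+K).$$

Since $\sum_\theta N_\theta=T$, the ratio $\mathbb EJ/T$ stays bounded away from $0$ and $\infty$ as $T\to\infty$. Within a subsequence defining $\nu$, pass to one along which this ratio tends to some $j>0$. Then

$$j\,\frac{\mu_\theta r_\theta}{V_\theta}\le\nu_\theta\le\kappa j\,\frac{\mu_\theta r_\theta}{V_\theta},$$

which is the first claim.

Under (C1), an entry can be evicted only between its own replay and the next replay. The sole exception is at most one eviction before the first replay. So $|\mathbb EO_\theta-\varepsilon\,\mathbb ES_\theta|\le1$.

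Under (C2), each entry scores $0$ on a replay at most once, and is then either evicted or still stored. So $|O_\theta-S_\theta|\le K$.

In both cases, $V_\theta\,\mathbb EN_\theta$ equals $\mu_\theta r_\theta\,\mathbb EJ$ times a constant independent of $\theta$, up to an error bounded in $T$. This proves the exact law. ∎

### A.2 Equilibria

Relations (3) and (4), and their refinements for exact curators, also hold for Barrier Replay. They use only that scores are binary and that a new level scores $1$ with probability $r_\theta$. In this setting $S_\theta$ counts completed cycles.

The next lemma shows that levels with regret at least $\lambda$ take over training. Its case $\lambda=1$ applies to PLR⊥.

**Lemma 1.** *In Barrier Replay, if some type has $r_\theta\ge\lambda$, then every replay distribution has $\sum_\theta\nu_\theta r_\theta\ge\lambda$. Consequently, if $\lambda>R^*$, every equilibrium has $\max_\theta r_\theta<\lambda$.*

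**Proof.** Write $I$, $O$ and $S$ for totals over types. Admitted levels have independent types with law proportional to $\mu_\theta r_\theta$. Draw each one's credit increments in advance, and let $\ell_i$ be the length of the first cycle of the $i$th admitted level.

The $\ell_i$ are i.i.d. They have infinite mean, because with positive probability the credit has nonnegative drift. All but at most $K$ admitted levels have finished their first cycle. Hence, for every $n$,

$$\sum_{i\le I}\min(\ell_i,n)\le T+Kn .$$

Whether an $i$th admission occurs is independent of $\ell_i$. Wald's identity therefore gives $\mathbb EI\cdot\mathbb E\min(\ell_1,n)\le T+Kn$. Letting $T\to\infty$ and then $n\to\infty$ shows that $\mathbb EI=o(T)$. Since $O=I$, (4) gives $\mathbb ES=o(T)$. There are at most $S+K$ credit resets.

The total credit in the buffer is nonnegative. Each admission or reset adds $1$, an eviction removes nothing, and a replay of type $\theta$ otherwise adds $r_\theta-\lambda$ in expectation. It follows that $\sum_\theta(r_\theta-\lambda)\,\mathbb EN_\theta\ge-o(T)$, proving the first claim.

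A best response to any $\nu$ has $\sum_\theta\nu_\theta r_\theta\le R^*$, which proves the second. ∎

**Proof of Corollary 1.** The uniform mixture of the types' optimal policies has all $V_\theta>0$. So $R^*<1$, and Lemma 1 shows that every equilibrium has all $V_\theta>0$. Every maximizer of $\Phi$ has this property too.

As a function of the value vector, $\Phi$ is concave, with partial derivatives $\mu_\theta r_\theta/V_\theta$. For an exact curator, Theorem 1 makes these proportional to $\nu_\theta$. The first-order condition for maximizing $\Phi$ is therefore the best-response condition.

For a general curator, let $V'$ be the value vector of the comparison policy. Theorem 1 and the best-response property give

$$\sum_\theta\mu_\theta\frac{r_\theta}{V_\theta}V'_\theta\le\sum_\theta c_\theta\mu_\theta\frac{r_\theta}{V_\theta}V'_\theta\le\sum_\theta c_\theta\mu_\theta r_\theta\le\kappa\bar r\le\frac1{1-p}.$$

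Since $1/V_\theta=1+r_\theta/V_\theta$,

$$\mathbb E_\mu[1/V_\theta\mid B]\le1+\frac1{(1-p)\delta v}\le\frac2{(1-p)\delta v}.\qquad∎$$

**Proof of Corollary 2.** The first and last rows are immediate. If $x\in\{0,1\}$, Lemma 1 puts all replay weight on the side the student never visits. That side then has more than half of the training weight in each of the three middle rows. So their equilibria have $0<x<1$, and must give the two sides equal training weight.

For PLR⊥, Theorem 1 turns this into

$$c_{\rm right}\,\delta\,\frac{1-x}{x}=c_{\rm left}\,(1-\delta)\,\frac{x}{1-x}.$$

With equal constants, this gives the third row. In general it gives $x^2\le\kappa\delta/(1-\delta)\le2\kappa\delta$. Since $\bar r\ge x/2$ and $\kappa\bar r\le1/(1-p)$, we obtain $x^3\le4\delta/(1-p)$.

For PLR with $p=1/2$, the training distribution is $(\mu+\nu)/2$. Equal weights require $\nu_{\rm right}=1-\delta$. By the exact law, $\nu_{\rm right}$ is strictly decreasing in $x$ and takes this value at $x=\delta$. ∎

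### A.3 Convergence

Let $Z(\phi)=\sum_\theta\mu_\theta r_\theta/V_\theta$, which lies in $[\zeta,1/\zeta]$, and let $\nu_\theta(\phi)=\mu_\theta r_\theta/(V_\theta Z)$. Then

$$\sum_\theta\nu_\theta\nabla V_\theta=\nabla\Phi/Z. \tag{5}$$

We first show that the odds law continues to hold on average while the policy moves.

**Lemma 2.** *In the setting of Theorem 2, let $f_\theta(\phi)$ be bounded and Lipschitz in $\phi$, uniformly in $\theta$. Put $\bar f=\sum_\theta\nu_\theta f_\theta$. Then*

$$\Big|\sum_{t=1}^T\mathbb E\big[f_{\theta_t}(\phi_t)-\bar f(\phi_t)\big]\Big|\le C'K(1+\eta T),$$

*where $C'$ depends only on $\zeta$, $p$, $G$ and the bounds on $f$.*

**Proof.** Under (C1), call every entry *live* and let $b(\phi)=\varepsilon(\phi)$, which is at least $(1-p)\zeta$. Under (C2), call the entries with score $1$ live and let $b=1$. Define

$$\chi_\theta(\phi)=\frac{f_\theta(\phi)-\bar f(\phi)}{b(\phi)V_\theta(\phi)}.$$

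These functions are uniformly bounded and Lipschitz. For every $\phi$,

$$\sum_\theta\mu_\theta r_\theta\chi_\theta=\frac Zb\sum_\theta\nu_\theta(f_\theta-\bar f)=0. \tag{6}$$

Let $\Xi_t$ be the sum of $\chi_\theta(\phi_t)$ over the live entries just before replay $t$. Then $|\Xi_t|=O(K)$. The change from $\Xi_t$ to $\Xi_{t+1}$ has three parts.

1. Replacing $\phi_t$ by $\phi_{t+1}$ contributes $O(K\eta)$.
2. Admitted entries have type law proportional to $\mu_\theta r_\theta(\phi_{t+1})$. By (6), they contribute zero in expectation.
3. The only entry that can cease to be live is the one just replayed. It does so with probability $b(\phi_{t+1})$ if its episode succeeded, and never otherwise.

Given the past and the selected entry, the expected contribution of the third part is

$$-\mathbb E\big[\mathbf 1\{\text{success}\}\,b(\phi_{t+1})\chi_{\theta_t}(\phi_{t+1})\big]=-\big(f_{\theta_t}(\phi_t)-\bar f(\phi_t)\big)+O(\eta),$$

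since $\|\phi_{t+1}-\phi_t\|\le\eta G$. Taking expectations and summing over $t$ proves the lemma. ∎

**Proof of Theorem 2.** The function $\Phi$ is bounded and has a bounded Lipschitz gradient. Take $f_\theta=\langle\nabla\Phi,\nabla V_\theta\rangle$. By (5), $\bar f\ge\zeta\|\nabla\Phi\|^2$. Smoothness gives

$$\mathbb E\Phi(\phi_{t+1})\ge\mathbb E\Phi(\phi_t)+\eta\,\mathbb Ef_{\theta_t}(\phi_t)-O(\eta^2).$$

Summing yields $\sum_t\mathbb Ef_{\theta_t}(\phi_t)=O(1/\eta+\eta T)$. By Lemma 2,

$$\zeta\sum_t\mathbb E\|\nabla\Phi(\phi_t)\|^2=O(1/\eta+K+K\eta T)=O(\sqrt{KT}).$$

In the projected case, $\Phi$ is concave, because $\log V-V$ is concave and increasing on $(0,1]$. Let $\phi^*$ maximize it, and take $f_\theta=\langle\nabla V_\theta(\phi),\phi^*-\phi\rangle$. By (5), $\bar f\ge\zeta(\Phi(\phi^*)-\Phi(\phi))$. Projection gives

$$\|\phi_{t+1}-\phi^*\|^2\le\|\phi_t-\phi^*\|^2-2\eta\langle g_t,\phi^*-\phi_t\rangle+\eta^2G^2.$$

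Again $\sum_t\mathbb Ef_{\theta_t}(\phi_t)=O(1/\eta+\eta T)$, and Lemma 2 finishes the proof. ∎

### A.4 The Threshold Law

The idea is to compare the buffer with a population that has unlimited capacity and a fixed threshold.

**Proof of Theorem 3.**

*The reference population.* Give each level its own sequence of replay times and scores, continuing whether or not it is stored. Let $\Lambda$ be the actual buffer. Let $\Lambda^*$ consist of the levels whose scores have all exceeded $\tau$ so far.

Both sets use the same arrivals after time $0$. Start $\Lambda^*$ in stationarity, using independent arrivals before time $0$. Its members evolve independently, so at each time their types, scores and ages form a Poisson point process.

A new type-$\theta$ level spends expected time $F_\theta(\tau)^{-1}\int_{s>\tau}m\,dF_\theta$ in $\Lambda^*$. By (1), $N=|\Lambda^*|$ is therefore Poisson with mean $K$. The expected number of replays of this level in $\Lambda^*$ is $(1-F_\theta(\tau))/F_\theta(\tau)$. So $\Lambda^*$ has exactly the replay rates claimed in the theorem.

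Say that an entry *drops* when a replay takes its score from above $\tau$ to at most $\tau$. Let $D$ be the total instantaneous drop rate in $\Lambda^*$, and let $\alpha K$ be the arrival rate of levels scoring above $\tau$. Stationarity gives $\mathbb ED=\alpha K$, so $\alpha\le W$. Since $D$ is a sum of terms in $[0,W]$ over a Poisson process of total mean $K$,

$$\mathbb E|D-\alpha K|\le W\sqrt K,\qquad\mathbb E|N-K|\le\sqrt K. \tag{7}$$

*The discrepancies.* Define three counts:

- $M$, the entries of $\Lambda^*\setminus\Lambda$;
- $H$, the entries of $\Lambda\setminus\Lambda^*$ with score above $\tau$;
- $Q$, the entries of $\Lambda$ with score at most $\tau$.

Comparing the sizes of the two sets gives

$$M=N-K+H+Q. \tag{8}$$

Let $D_M\ge cM$ and $D_H\ge cH$ be the drop rates in the first two groups. Let $U\le WQ$ be the rate at which entries of the third group rise above $\tau$. The pair $(H,Q)$ changes only as follows.

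| Event | Rate | Change in $(H,Q)$ |
|---|---|---|
| An entry of $\Lambda\cap\Lambda^*$ drops | $D-D_M$ | $(0,+1)$ |
| An entry counted by $H$ drops | $D_H$ | $(-1,+1)$ |
| An entry counted by $Q$ rises | $U$ | $(+1,-1)$ |
| Arrival above $\tau$, when $Q>0$ | $\alpha K$ | $(0,-1)$ |
| Arrival above $\tau$, when $Q=0$ | $\alpha K$ | $(0,0)$ or $(-1,0)$ |

*The drift.* Put

$$g(x)=x-\sqrt K\big(1-e^{-x/\sqrt K}\big),\qquad \Psi=H+g(Q),\qquad z=e^{-Q/\sqrt K}.$$

Then $0\le\Psi\le K$ and $g'(Q)=1-z$. Also $g'(0)=0$, and $0\le g''\le1/\sqrt K$ on $[0,\infty)$. Events that change $Q$ have total rate at most $2WK$. By Taylor's theorem, the instantaneous drift of $\Psi$ satisfies

$$\begin{aligned}\mathcal L\Psi&\le U-D_H+(1-z)(D-D_M+D_H-U-\alpha K)+W\sqrt K\\&\le WzQ-czH-c(1-z)M+|D-\alpha K|+W\sqrt K.\end{aligned}$$

This includes the case $Q=0$, since then $1-z=0$.

We have $zQ\le\sqrt K$, so (8) gives $zH\ge zM-|N-K|-\sqrt K$. Substituting, and using (7) and $c\le1\le W$,

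$$\mathbb E\,\mathcal L\Psi\le-c\,\mathbb EM+5W\sqrt K.$$

Integrating over time gives

$$\frac1T\int_0^T\mathbb EM\,dt\le\frac{5W\sqrt K}{c}+\frac K{cT}.$$

*Conclusion.* By (8), the symmetric difference of $\Lambda$ and $\Lambda^*$ has expected size $\mathbb E[M+H+Q]=2\,\mathbb EM$. Shared entries are replayed at the same times, and every other entry is replayed at rate at most $W$. The long-run expected replay rates of the two populations, by type, therefore differ by at most $10W^2\sqrt K/c$ in $\ell_1$. Dividing by $aK$ proves the theorem. ∎

**Proof of Corollary 3.** Here $F_\theta(s)=(1+e^{-(s-r_\theta)/\sigma})^{-1}$, so

$$\frac{1-F_\theta(\tau)}{F_\theta(\tau)}=e^{(r_\theta-\tau)/\sigma}.$$

The factor $e^{-\tau/\sigma}$ cancels on normalization. The resulting $\nu$ is the gradient of the convex function $r\mapsto\sigma\log\sum_\theta\mu_\theta e^{r_\theta/\sigma}$. Its first-order condition is thus the best-response condition. ∎

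### A.5 Barrier Replay

**Proof of Theorem 4.** Lemma 1 gives $\max_\theta r_\theta<\lambda$ at every equilibrium. Consider any policy satisfying this inequality.

The credit of a type-$\theta$ entry rises with probability $r_\theta(1-\lambda)$ and falls with the larger probability $(1-r_\theta)\lambda$. By gambler's ruin, the peak credit during a cycle has a geometric tail, uniformly over types. At most $T+K$ cycles are begun, counting those in progress initially. A union bound shows that the expected total credit at the stopping time is $O(\log T)$, with a constant depending on $K$, $\lambda$, the policy and the initial credits.

Each admission or reset begins a cycle and adds one unit of credit. For each type, the numbers of cycles so begun and of cycles completed differ by at most $K$. Balancing the credit of type $\theta$ therefore gives

$$\mathbb ES_\theta=(\lambda-r_\theta)\,\mathbb EN_\theta+O(\log T). \tag{9}$$

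Sum (9) over types. Along a subsequence defining the equilibrium's replay distribution $\nu$,

$$\frac1L=\lim\frac{\mathbb ES}{T}=\lambda-\sum_\theta\nu_\theta r_\theta\ge\lambda-R^*,$$

because the student best responds to $\nu$. This proves the stated inequalities.

For an exact curator, repeat the proof of Theorem 1 with (9) in place of (2). This gives

$$\nu_\theta\propto\frac{\mu_\theta r_\theta}{\lambda-r_\theta}=-\frac{\partial\Phi_\lambda}{\partial r_\theta}.$$

Since $\Phi_\lambda$ is concave in the regret vector, its maximizers are precisely the equilibria. A maximizer exists because the set of regret vectors is compact, the domain is nonempty when $\lambda>R^*$, and $\Phi_\lambda\to-\infty$ as any $r_\theta$ approaches $\lambda$. ∎
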